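# Successive Margins Determine the Volume of Version Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity term of the PAC-Bayesian bound for linear classifiers: the logarithm $\Lambda$ of the inverse volume fraction of version space. To every sample that is separable with positive margin we assign an effective dimension $D$ and successive margins $\Gamma_s$, $0<s\le D$. With $S=\int_0^D\ln(1/\Gamma_s)\,ds$ we prove that $\Lambda$ lies within a universal factor of $D+S$, and that
$$\Lambda=S+O\big(D\ln(2+S/D)\big).$$
The constants do not depend on the kernel, the dimension or the sample size, and the logarithm in the error term cannot be removed. Equivalently, this is a two-sided geometric estimate for the logarithm of every non-zero centred Gaussian orthant probability with non-degenerate coordinates. The proof also gives a formula for the small ball exponent of every centred Gaussian process on a countable index set, up to constant factors in the value and in the radius. We apply these ideas to estimate $\Lambda$ within a constant factor by a few quadratic programmes, and to find the order of the small ball exponent of the Brownian sheet in every dimension $d\ge2$.

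## 1 Introduction

When a training sample can be separated linearly, the PAC-Bayesian theorem of McAllester [16] charges a single price. It is the logarithm $\Lambda$ of the ratio between the volume of all classifiers and the volume of the consistent ones. Herbrich and Graepel [10] estimated this price by inscribing a spherical cap in version space. The radius of the cap is the normalised margin $\Gamma$, and for $m$ examples in $n$ dimensions their estimate is of order at most $\min(m,n)\ln(2/\Gamma)$. They stressed that the margin is only a proxy for the volume. It is natural to ask whether some margin quantity is more than a proxy, so that it bounds $\Lambda$ from both sides for every sample.

Later work replaced the cap by a Gaussian posterior [13], which leads to the order $\Gamma^{-2}\ln m$, or bounded $\Lambda$ through the determinant and inverse of the kernel matrix [2]. These are upper bounds only. The volume can also be approximated numerically, by sampling [5] or by expectation propagation [6], and Gaussian least squares problems have recently been used to bound the Lebesgue volume of polytopes [22].

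The same question arises in probability, because the volume fraction of version space is a Gaussian orthant probability. The expected supremum of a Gaussian process is characterised geometrically by Talagrand's majorising measure theorem [20]. For the probability that a process stays on one side of a level, Li and Shao [14] gave general upper and lower bounds, which match in many examples but not in general. The related small ball probabilities were linked to metric entropy by Kuelbs and Li [12], and the two determine each other's order under regularity assumptions. The result closest in spirit to ours is Mourtada's characterisation of the Wills functional, which measures neighbourhoods of a convex set, by local Gaussian widths and covering numbers [17].

In this paper we answer the question. The main idea is that version space has a whole spectrum of margins, which record how many directions are thin at each scale. The volume is essentially their product. The cap estimate corresponds to replacing each of them by one common lower bound.

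Section 2 defines the successive margins. Section 3 expresses the Gaussian measure of a convex set through the distance of a Gaussian vector from its dilates. Section 4 contains the main result, and Section 5 gives two applications.

We write $\mu$ for the standard Gaussian measure on $\mathbb R^n$, $\mathsf g$ for a vector with this law, and $|\cdot|$ for the Euclidean norm. The nearest point projection onto a closed convex set $K$ is $P_K$, and $a_+=\max(a,0)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We use Gaussian integration by parts, the Gaussian Poincaré and concentration inequalities, and Anderson's inequality without further reference.

## 2 Margins and Volume

Let $\phi:\mathcal X\to\mathbb R^n\setminus\{0\}$ be a feature map and $z=((x_1,y_1),\dots,(x_m,y_m))$ a sample with labels $\pm1$. Put $a_i=y_i\phi(x_i)/|\phi(x_i)|$. The *normalised margin* of a classifier $w$ is
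$$\Gamma_z(w)=\min_i\,\langle w,a_i\rangle/|w|.$$
We call $z$ *separable* if $\Gamma_z(w)>0$ for some $w$, and we assume this throughout. Version space and the complexity term are
$$V=\{w:\langle w,a_i\rangle\ge0\text{ for all }i\},\qquad \Lambda=-\ln\mu(V).$$
Since $V$ is a cone, $\mu(V)$ is the fraction of the unit sphere that it covers. It is also the probability that the Gaussian variables $\langle\mathsf g,a_i\rangle$ are all non-negative, and every non-zero orthant probability of centred, non-constant Gaussian variables arises in this way. All quantities defined in this section depend only on the Gram matrix of the $a_i$. Infinite dimensional feature spaces are therefore covered by passing to the span of the $a_i$.

The risk $R[w]$ is the probability that $y\langle w,\phi(x)\rangle\le0$. The *Bayes point* is $b=\mathbf E[\mathsf g\mid\mathsf g\in V]$. The following known result explains the interest in $\Lambda$.

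**Theorem 1 (Volume bound [16, 8]).** *Let $z$ be drawn iid from a distribution under which some linear classifier has zero risk. With probability at least $1-\delta$,*
$$R[b]\le\frac em\Big(\Lambda+2\ln m+\ln\frac1\delta+1\Big).$$

Without the factor $e$ this is McAllester's bound for a random element of $V$. The factor arises because a closed half-space containing the mean of a log-concave measure has mass at least $1/e$; see [8, 2].

Let $A$ be the cone generated by $a_1,\dots,a_m$. We call its elements *implied examples*, since $\langle w,u\rangle\ge0$ for all $w\in V$ and $u\in A$. The best margin that a consistent classifier can give to $u\in A$ is
$$\Gamma(u)=\max\{\langle w,u\rangle:w\in V,\ |w|\le1\}=|P_Vu|.$$
If $u$ is a unit vector and $\Gamma(u)$ is small, then version space is thin in the direction $u$. We count such directions by their statistical dimension [1].

**Definition 1 (Successive margins).** For $\eta\ge0$ let $A_\eta=\{u\in A:|u|=1,\ \Gamma(u)\le\eta\}$, and put
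$$Z_x(\eta)=\sup_{u\in A_\eta}\langle x,u\rangle_+,\qquad\omega(\eta)=\mathbf E\,Z_{\mathsf g}(\eta)^2,$$
with $Z_x(\eta)=0$ if $A_\eta$ is empty. The *effective dimension* is $D=\omega(1)$. The *successive margins* are $\Gamma_s=\inf\{\eta:\omega(\eta)\ge s\}$ for $0<s\le D$, and
$$S=\int_0^D\ln\frac1{\Gamma_s}\,ds=\int_0^1\omega(\eta)\,\frac{d\eta}\eta .$$

If $A_\eta$ were the unit sphere of a $k$-dimensional subspace, then $\omega(\eta)$ would equal $k$. For $\eta\ge1$ we have $Z_x(\eta)=|P_Ax|$. The polar cone of $V$ is $-A$, so Moreau's decomposition gives
$$D=\mathbf E|P_A\mathsf g|^2=\mathbf E\operatorname{dist}(\mathsf g,V)^2,\qquad \tfrac12\le D\le\min(m,n).$$

Suppose that a unit vector $w$ has $\Gamma_z(w)=\Gamma>0$. Each $u=\sum\lambda_ia_i\in A_\eta$ with $\lambda_i\ge0$ satisfies $\Gamma\le\Gamma\sum\lambda_i\le\langle w,u\rangle\le\eta$. Hence $A_\eta$ is empty for $\eta<\Gamma$, and $Z_x(\eta)\le(\eta/\Gamma)\max_i\langle x,a_i\rangle_+$. It follows that
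$$\Gamma_s\ge\Gamma,\qquad S\le D\ln(1/\Gamma),\qquad D+S\le C\,\Gamma^{-2}\ln(2m).\tag1$$

## 3 Gaussian Least Squares Analysis

For a closed convex set $K\subseteq\mathbb R^n$ put
$$\mathcal E(K)=\mathbf E\operatorname{dist}(\mathsf g,K)^2.$$
Let $K$ have non-empty interior, and let $\mathsf X_K$ be $\mathsf g$ conditioned to lie in $K$. Differentiating $\mu(tK)=(2\pi)^{-n/2}t^n\int_Ke^{-t^2|x|^2/2}dx$ gives
$$t\,\frac d{dt}\ln\mu(tK)=n-\mathbf E|\mathsf X_{tK}|^2.\tag2$$
Our first lemma compares this rate of growth with $\mathcal E$.

**Lemma 1 (Contraction).** *For every closed convex $K$ with non-empty interior,*
$$\mathcal E(K)\le n-\mathbf E|\mathsf X_K|^2+2|\mathbf E\mathsf X_K|^2 .$$

*Proof.* By Caffarelli's contraction theorem [4] there is a 1-Lipschitz map $T$, the gradient of a convex function, such that $T(\mathsf g)$ has the law of $\mathsf X_K$. Its derivative $J$ is symmetric, with $0\preceq J\preceq I$ almost everywhere. Integration by parts and the Poincaré inequality give
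$$\mathbf E\langle\mathsf g,T(\mathsf g)\rangle=\mathbf E\operatorname{tr}J\ge\mathbf E\operatorname{tr}J^2\ge\mathbf E|\mathsf X_K|^2-|\mathbf E\mathsf X_K|^2 .$$
Now expand the right side of $\mathcal E(K)\le\mathbf E|\mathsf g-T(\mathsf g)|^2$. ∎

If $K$ is symmetric about the origin, the means vanish and $\mu(tK)\to1$ as $t\to\infty$. Integrating (2) then gives
$$-\ln\mu(K)\ge\int_1^\infty\mathcal E(tK)\,\frac{dt}t.\tag3$$

The converse is the central step. Projecting a Gaussian vector onto a convex set is a device from discrepancy theory [19]. A single projection collapses volume, but we show that an average of projections onto all dilates does not.

**Lemma 2 (Averaged projections).** *Let $K$ be closed and convex with $0$ in its interior. For $0<\varepsilon\le1$,*
$$-\ln\mu(6K)\le(1+\varepsilon)\int_1^\infty\mathcal E(tK)\,\frac{dt}t+7\ln(e/\varepsilon)\,\mathcal E(K).$$

*Proof.* The set $K$ is a decreasing intersection of polyhedra, and enlarging a set decreases $\mathcal E$. So we may assume that $K$ is a polyhedron. The derivative $\Pi_t$ of $P_{tK}$ is then an orthogonal projection almost everywhere. Put
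$$f(t)=\mathcal E(tK),\qquad k(t)=\mathbf E\operatorname{tr}(I-\Pi_t)=\mathbf E\langle\mathsf g,\mathsf g-P_{tK}\mathsf g\rangle .$$
Differentiating $\operatorname{dist}(x,tK)^2=t^2\operatorname{dist}(x/t,K)^2$ shows that $k=f-tf'/2$. Since $f$ decreases to zero,
$$\int_1^\infty k\,\frac{dt}t=\int_1^\infty f\,\frac{dt}t+\frac{f(1)}2,\qquad\int_1^\infty k\,\frac{dt}{t^2}\le\frac32f(1).\tag4$$

Fix $\tau\in[1,e)$ and let $t_j=\tau e^j$ for $j\ge0$. Put $c_j=\varepsilon e^{-(1+\varepsilon)j}$ for $j\ge1$ and $c_0=1-\sum_{j\ge1}c_j$. Then $c_0\ge3/4$, and
$$\sum_{j\ge0}c_jt_j\le\tau+\frac{\tau\varepsilon}{e^\varepsilon-1}<6 .$$
Hence the map
$$Y(x)=\sum_{j\ge0}c_jP_{t_jK}(x)$$
takes values in $6K$. It is 1-Lipschitz and satisfies $|Y(x)|\le|x|$. It is also injective, because all the projections are monotone and any two points are fixed by $P_{t_jK}$ for large $j$. Its derivative is $M=\sum_jc_j\Pi_{t_j}$ almost everywhere. A change of variables and Jensen's inequality give
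$$\mu(6K)\ge(2\pi)^{-n/2}\int e^{-|Y(x)|^2/2}\det M(x)\,dx\ge\mathbf E\det M\ge\exp(\mathbf E\ln\det M).$$

Let $k_j=\operatorname{tr}(I-\Pi_{t_j})$. Since $M\succeq c_j\Pi_{t_j}$, at most $k_j$ eigenvalues of $M$ are smaller than $c_j$. Every $\lambda\in(0,1]$ satisfies
$$\ln\frac1\lambda\le\frac{1-\lambda}{c_0}+\sum_{j\ge0}\mathbf 1_{\lambda<c_j}\ln\frac{c_j}{c_{j+1}} .$$
Sum this over the eigenvalues, and use $\operatorname{tr}(I-M)=\sum c_jk_j$, $c_j\le e/t_j$ and $1\le e/t_0$. We obtain
$$-\ln\det M\le(1+\varepsilon)\sum_{j\ge0}k_j+e\Big(\frac43+\ln\frac1\varepsilon\Big)\sum_{j\ge0}\frac{k_j}{t_j}.$$
Take expectations, and average over $\ln\tau$ uniform in $[0,1)$. The two sums become the two integrals in (4). The total coefficient of $f(1)$ is at most $1+2e+\frac32e\ln(1/\varepsilon)\le7\ln(e/\varepsilon)$. ∎

Together these estimates determine small ball probabilities. Let $(\mathsf X_t)_{t\in T}$ be a centred Gaussian process with reproducing kernel Hilbert space $H$. Put
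$$\psi(r)=-\ln\mathbf P\Big(\sup_t|\mathsf X_t|\le r\Big),\qquad E(r)=\mathbf E\inf\Big\{\|h\|_H^2:\sup_t|\mathsf X_t-h(t)|\le r\Big\}.$$
Thus $E(r)$ is the expected squared norm of the smallest $r$-insensitive fit to a sample path.

**Theorem 2 (Small ball formula).** *Let $T$ be countable and let $I(r)=\int_r^\infty E(s)\,ds/s$. For all $r>0$ and $0<\varepsilon\le1$, with values in $[0,\infty]$,*
$$I(r)\le\psi(r),\qquad\psi(6r)\le(1+\varepsilon)I(r)+7\ln(e/\varepsilon)E(r).$$
*In particular, $I(r)\le\psi(r)\le7\,I(r/17)$.*

*Proof.* For finite $T$ write $\mathsf X_t=\langle\mathsf g,x_t\rangle$ and let $K=\{x:\max_t|\langle x,x_t\rangle|\le1\}$. Then $E(r)=\mathcal E(rK)$, and the claims are (3) and Lemma 2.

Now let finite sets increase to $T$. The values of $\psi$ converge monotonically. So do the infima in the definition of $E$, by the weak compactness of balls in $H$. Monotone convergence gives the general case. For the last claim take $\varepsilon=1$ and use $E(r)\le\int_{r/e}^rE(s)\,ds/s$. ∎

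No regularity of $\psi$ is assumed. For Brownian motion, $E(r)$ is the mean energy of a taut string, which Lifshits and Setterqvist [15] bounded from above by means of small ball probabilities.

Version space is not symmetric, and it has no natural radius. The next three lemmas reduce it to a symmetric set.

**Lemma 3 (Length of the Bayes point).** *We have $D/2\le|b|^2\le\min(4D,2\Lambda)$.*

*Proof.* Let $\mathsf X=\mathsf X_V$. As $V$ is a cone, (2) gives $\mathbf E|\mathsf X|^2=n$. Lemma 1 then gives $D\le2|b|^2$. By Jensen's inequality,
$$e^{|b|^2/2}=\mathbf Ee^{\langle b,\mathsf g\rangle}\ge\mu(V)e^{|b|^2},$$
so $|b|^2\le2\Lambda$.

For the remaining bound let $\mathsf g$ be independent of $\mathsf X$. The vector field $\xi(y)=\mathbf EP_V(\mathsf g+y-b)$ takes values in $V$, so it points inwards on every facet of $V$. The divergence theorem therefore gives
$$\mathbf E[\langle\mathsf X,\xi(\mathsf X)\rangle-\operatorname{div}\xi(\mathsf X)]\ge0 .$$
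Put $\mathsf x=\mathsf g+\mathsf X-b$. After integration by parts in $\mathsf g$, this reads $\mathbf E\langle\mathsf X-\mathsf g,P_V\mathsf x\rangle\ge0$.

Write $P_V\mathsf x=\mathsf x-\mathsf N$, where $\mathsf N\in-A$ and $\langle\mathsf x,\mathsf N\rangle=|\mathsf N|^2$. We have $\mathbf E\langle\mathsf X-\mathsf g,\mathsf x\rangle=-|b|^2$ and $\langle\mathsf g,\mathsf N\rangle\le|P_{-A}\mathsf g||\mathsf N|$. With $\nu^2=\mathbf E|\mathsf N|^2$ it follows that
$$|b|^2\le-\mathbf E\langle\mathsf x+b-2\mathsf g,\mathsf N\rangle\le-\nu^2+(|b|+2\sqrt D)\nu\le\tfrac14(|b|+2\sqrt D)^2 .$$
Hence $|b|\le2\sqrt D$. ∎

Consider the perturbations that some classifier of length at most one tolerates in both directions:
$$Q=\{x:\ w+x\in V\text{ and }w-x\in V\text{ for some }w\text{ with }|w|\le1\}.$$
This set is closed, convex and symmetric, and it has $0$ in its interior. The following is a Gaussian form of the argument of Rogers and Shephard [18].

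**Lemma 4 (Symmetrisation).** *For every $r>0$,*
$$\Lambda\le-\ln\mu(rQ)+r|b|+r^2/2 .$$

*Proof.* Let $\mathsf g'$ be an independent copy of $\mathsf g$. The vectors $(\mathsf g'\pm\mathsf g)/\sqrt2$ are independent and standard Gaussian, so
$$\mu(V)^2=\mathbf P(\mathsf g'+\mathsf g\in V,\ \mathsf g'-\mathsf g\in V).$$
If $\mathsf g\in rQ$, choose $w$ with $|w|\le r$ and $w\pm\mathsf g\in V$. The event then holds whenever $\mathsf g'\in w+V$. By Jensen's inequality,
$$\mu(w+V)=\mu(V)\,\mathbf Ee^{-\langle\mathsf X_V,w\rangle-|w|^2/2}\ge\mu(V)e^{-r|b|-r^2/2}.$$
Thus $\mu(V)^2\ge\mu(rQ)\mu(V)e^{-r|b|-r^2/2}$. Divide by $\mu(V)$ and take logarithms. ∎

**Lemma 5 (Distance and margins).** *Let $t_0=12\sqrt D$. Then*
$$\mathcal E(t_0Q)\le CD,\qquad\int_{t_0}^\infty\mathcal E(tQ)\,\frac{dt}t\le S+CD .$$

*Proof.* We first describe $Q$ dually. By the duality underlying the support vector machine,
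$$\min\{|w|:\langle w,a_i\rangle\ge|\langle x,a_i\rangle|\text{ for all }i\}=\max\Big\{\sum_i\lambda_i|\langle x,a_i\rangle|:\lambda\ge0,\ \Big|\sum_i\lambda_ia_i\Big|\le1\Big\}.$$
Splitting the sum according to the signs of $\langle x,a_i\rangle$ shows that $Q$ is the polar of
$$\{u-u':u,u'\in A,\ |u+u'|\le1\}.$$
This set is convex, and it is compact by separability. Therefore $\operatorname{dist}(x,tQ)$ is the supremum of $(\langle x,u-u'\rangle-ts)_+$ over $u,u'\in A$ with $|u-u'|=1$, where $s=|u+u'|$.

For such a pair we have $1-s\le|2u|\le1+s$ and $\Gamma(2u)\le2s$. So either $u=0$ or $u/|u|\in A_{4s}$; for $s>1/2$ this is automatic. Put $F(x)=|P_Ax|+|P_A(-x)|$. Then
$$\langle x,u-u'\rangle=\langle x,2u\rangle+\langle-x,u+u'\rangle\le(1+s)Z_x(4s)+s|P_A(-x)|\le Z_x(4s)+sF(x).$$
Consequently,
$$\operatorname{dist}(x,tQ)\le\sup_{\eta\ge0}\big(Z_x(\eta)-\eta t/8\big)_+\qquad\text{if }F(x)\le t/2.\tag5$$

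Next we remove the restriction on $F$. The function $F$ is 2-Lipschitz and $\mathbf EF(\mathsf g)^2\le4D$. So $B=\{F\le3\sqrt D\}$ has measure at least $1/2$. By Gaussian concentration, the variable $\zeta_t=(\operatorname{dist}(\mathsf g,B)-t/8)_+$ satisfies $\mathbf E\zeta_t^2\le2e^{-t^2/128}$.

For $t\ge t_0$, move $\mathsf g$ a distance $\zeta_t$ towards $B$. The resulting point $x$ has $F(x)\le3\sqrt D+t/4\le t/2$. Write $Z=Z_{\mathsf g}$, and note that $Z_x(\eta)$ is 1-Lipschitz in $x$. Since $Z(\eta)\le Z(1)$, only values $\eta\le8Z(1)/t$ contribute to the supremum for $\mathsf g$. Hence (5) gives
$$\operatorname{dist}(\mathsf g,tQ)\le2\zeta_t+Z\big(8Z(1)/t\big).$$
The last term has mean square at most $D$, and $D\ge1/2$. Therefore
$$\mathcal E(tQ)\le\mathbf E\,Z\big(8Z(1)/t\big)^2+C\sqrt D\,e^{-t^2/256}.$$
This proves the first claim.

For the second, substitute $\eta=8Z(1)/t$ with $\mathsf g$ fixed:
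$$\int_{t_0}^\infty Z\big(8Z(1)/t\big)^2\frac{dt}t\le\int_0^1Z(\eta)^2\frac{d\eta}\eta+\frac{8Z(1)^3}{t_0}.$$
The first term has mean $S$. Concentration gives $\mathbf EZ(1)^3\le CD^{3/2}$, so the second has mean at most $CD$. The exponential term contributes at most $CD$ to the integral. ∎

## 4 A Two-Sided Margin Bound

We can now state the main result.

**Theorem 3 (Successive margins determine the volume).** *There is a universal constant $C$ such that for every separable sample, of any size and in any dimension,*
$$\frac{D+S}{13}\le\Lambda\le C\,(D+S)\tag6$$
*and*
$$\Big|\Lambda-\int_0^D\ln\frac1{\Gamma_s}\,ds\Big|\le C\,D\ln\Big(2+\frac SD\Big).\tag7$$

*Proof.* Fix $0<\varepsilon\le1$.

*Upper bound.* Apply Lemma 2 to $K=t_0Q$, and insert Lemma 5. Then use Lemma 4 with $r=6t_0=72\sqrt D$. Since $|b|\le2\sqrt D$ by Lemma 3, we get
$$\Lambda\le(1+\varepsilon)S+CD\ln(e/\varepsilon).\tag8$$

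*Lower bound.* We follow version space along a regularisation path. For $t>0$ let $w_t$ attain
$$G(t)=\max_w\Big(\ln\mu(V-w)-\frac{|w|^2}{2t^2}\Big).$$
The function $G$ is non-decreasing, with values in $[-\Lambda,0]$. Using $w_t$ as a trial point at larger arguments shows that $G'(t)\ge|w_t|^2/t^3$ for almost every $t$.

Let $\mathsf X=\mathsf X_{V-w_t}$. The gradient of $w\mapsto\ln\mu(V-w)$ at $w_t$ is $\mathbf E\mathsf X$, so $\mathbf E\mathsf X=w_t/t^2$. As $w_t+\mathbf E\mathsf X\in V$, it follows that $w_t\in V$. Moreover $s(V-w_t)=V-sw_t$ for $s>0$, so (2) gives
$$n-\mathbf E|\mathsf X|^2=\langle w_t,\mathbf E\mathsf X\rangle=|w_t|^2/t^2 .$$
By Lemma 1,
$$\mathcal E(V-w_t)\le(1+2/t^2)\,|w_t|^2/t^2 .$$

For $u\in A_\eta$ and $v\in V$ we have
$$|\mathsf g+w_t-v|\ge\langle v-\mathsf g-w_t,u\rangle\ge\langle-\mathsf g,u\rangle-\eta|w_t| .$$
Thus $Z_{-\mathsf g}(\eta)\le\operatorname{dist}(\mathsf g,V-w_t)+\eta|w_t|$. Take $L_2$ norms with $t\ge1/\varepsilon$ and $\eta=\varepsilon/t$. This gives, for almost every such $t$,
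$$\omega(\varepsilon/t)\le\big(\sqrt{1+2\varepsilon^2}+\varepsilon\big)^2\frac{|w_t|^2}{t^2}\le(1+8\varepsilon)\,tG'(t).$$
Integrating against $dt/t$ yields $\int_0^{\varepsilon^2}\omega(\eta)\,d\eta/\eta\le(1+8\varepsilon)\Lambda$. On the remaining range $\omega\le D$, so
$$S\le(1+8\varepsilon)\Lambda+2D\ln(1/\varepsilon).\tag9$$

Lemma 3 gives $D\le4\Lambda$. Together with (8) and (9) for $\varepsilon=1$, this proves (6). The choice $\varepsilon=D/(D+S)$ in (8) and (9) proves (7). ∎

By (7), $\Lambda/S\to1$ whenever $S/D\to\infty$, so the leading constant is exact. The estimate (6) can be stated without probability. For non-empty $A_\eta$, concentration and the majorising measure theorem [20] give $\omega(\eta)\asymp1+\gamma_2(A_\eta)^2$, where $\gamma_2$ is Talagrand's functional of the metric space $A_\eta$.

Combining Theorems 1 and 3 gives a margin bound for the Bayes point.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*
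$$R[b]\le\frac em\Big(\int_0^D\ln\frac1{\Gamma_s}\,ds+CD\ln\Big(2+\frac SD\Big)+2\ln m+\ln\frac1\delta+1\Big).$$

In view of (1), the complexity term is at most a constant multiple of both $\min(m,n)\ln(2/\Gamma)$ and $\Gamma^{-2}\ln(2m)$. By (6), no other estimate of the volume can improve it by more than a constant factor on any sample.

A notable special case is that of non-negative correlations, $\langle a_i,a_j\rangle\ge0$ for all $i,j$. Then $A\subseteq V$, every successive margin equals one, and $\Lambda\asymp D$. For all non-negatively correlated Gaussian vectors, the orthant exponent is thus equivalent to a statistical dimension.

**The logarithm in (7) is necessary.** In $\mathbb R^{J+1}$ take the $2J$ examples proportional to $2^{-j}e_0\pm e_j$, $1\le j\le J$. Then
$$V=\{w:|w_j|\le2^{-j}w_0\text{ for all }j\ge1\}.$$
Put $L=\sum_{j\le J}j\ln2$. Restricting to $\mathsf g_0\ge\sqrt J$ gives
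$$\Lambda\le CJ+\sum_j\big(\ln(2^j/\sqrt J)\big)_+\le L-\tfrac12J\ln J+CJ .$$

For the successive margins, let $v$ be the unit vector in the direction of $\sum_{j\ge k}\mathsf g_je_j$, and let $h=\sum_j2^{-j}|v_j|\le2^{1-k}$. Then $u=v+he_0$ lies in $A$, with $\Gamma(u)\le2h$ and $|u|^2=1+h^2$. Jensen's inequality in $\mathsf g_0$ gives
$$\omega(2^{2-k})\ge(J-k+1)/(1+4^{1-k}).$$
Summing over $3\le k\le J$ yields $S\ge L-CJ$. Hence $S-\Lambda\ge\frac12J\ln J-CJ$. On the other hand $D\le J+1$, and $S\le CJ^2$ by (1). So for large $J$ the two sides of (7) have the same order, and this order is not $O(D)$.

## 5 Applications

### Estimating the volume

Theorem 3 suggests a way of estimating $\Lambda$ without sampling from version space. For $t>0$ consider the quadratic programme
$$q_t(x)=\min_{v,w\in V}\big(|x+w-v|^2+|w|^2/t^2\big).$$

**Corollary 2.** *Let $\Gamma>0$ be the normalised margin of some classifier, let $J=\lceil\log_2(1/\Gamma)\rceil$, and put $\hat\Lambda=\sum_{j=0}^Jq_{2^j}(\mathsf g)$. Then $\mathbf E\hat\Lambda\asymp\Lambda$ and $\operatorname{Var}\hat\Lambda\le8(\mathbf E\hat\Lambda)^2$. Hence $100(J+1)$ quadratic programmes determine $\Lambda$ within a universal factor, with probability at least $2/3$.*

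*Proof.* We have $\operatorname{dist}(x,V)^2=\max_{u\in A}(-2\langle x,u\rangle-|u|^2)$. Exchange this maximum with the minimum over $w$; the objective is strongly convex in $w$ and strongly concave in $u$. This gives
$$q_t(-x)=\max_{u\in A,\,|u|=1}\frac{\langle x,u\rangle_+^2}{1+t^2\Gamma(u)^2}.$$
Splitting according to the size of $\Gamma(u)$, we obtain
$$\tfrac12\omega(2^{-j})\le\mathbf Eq_{2^j}(\mathsf g)\le\omega(2^{-j})+\sum_{0\le i<j}4^{i+1-j}\omega(2^{-i}).$$
Since $\omega$ is monotone and vanishes below $2^{-J}$, it follows that $\mathbf E\hat\Lambda\asymp\sum_{j\le J}\omega(2^{-j})\asymp D+S\asymp\Lambda$.

As a function of $\mathsf g$, $\hat\Lambda^{1/2}$ is non-negative, convex and positively homogeneous. Its Lipschitz constant $\ell$ is therefore its maximum on the unit sphere. Conditioning on the component of $\mathsf g$ in the maximising direction gives $\mathbf E\hat\Lambda\ge\ell^2/2$. The Poincaré inequality then gives $\operatorname{Var}\hat\Lambda\le4\ell^2\mathbf E\hat\Lambda\le8(\mathbf E\hat\Lambda)^2$. Now apply Chebyshev's inequality to the average of $100$ independent copies. ∎

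### The Brownian sheet

As a test of whether distances are easier to evaluate than volumes, we consider the spline kernel $\prod_{i\le d}\min(x_i,x_i')$ on $[0,1]^d$. Its Gaussian process is the Brownian sheet $\mathsf B$.

Dunker, Kühn, Lifshits and Linde [7] proved that $\psi(r)\le C_d\,r^{-2}(\ln\frac1r)^{2d-1}$ for small $r$. Talagrand [21] had proved the matching lower bound for $d=2$. For $d\ge3$ the best lower bound we know of has the exponent $2d-2+\theta(d)$, with a small $\theta(d)>0$ [3].

The earlier lower bounds rest on inequalities that hold for all coefficient vectors. By (3) we need only show that a *typical* vector is far from the small ball. We certify this with a Gaussian multiplicative chaos [11], in place of the Riesz products used in [3].

**Theorem 4.** *For every $d\ge2$ there are $c_d,C_d>0$ such that for all sufficiently small $r$,*
$$c_d\,r^{-2}\Big(\ln\frac1r\Big)^{2d-1}\le-\ln\mathbf P\Big(\sup_{[0,1]^d}|\mathsf B|\le r\Big)\le C_d\,r^{-2}\Big(\ln\frac1r\Big)^{2d-1}.$$

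*Proof.* The upper bound is [7]. For the lower bound we begin with a reduction to one level of an orthonormal system, as in [21].

Let $u=1$ on $[\frac14,\frac34)$, $u=-1$ on the rest of $[0,1)$, and $u=0$ elsewhere. The copies of $u$ rescaled to dyadic intervals are mutually orthogonal. The primitive $U$ of $u$ is supported on $[0,1]$, with $|U|\le1$, $\int U=0$ and $\int U^2=1/48$.

Let $\mathcal R$ be the set of dyadic boxes of volume $2^{-N}$ in $[0,1)^d$. There are $\nu=\binom{N+d-1}{d-1}$ shapes, and $2^N$ boxes of each shape. For $R\in\mathcal R$ let $U_R$ be the tensor product of the copies of $U$ rescaled to the sides of $R$. Expanding white noise along the corresponding normalised tensor products of $u$ gives
$$\mathsf B=2^{-N/2}\mathsf F+\mathsf B',\qquad\mathsf F=\sum_{R\in\mathcal R}\mathsf g_RU_R,$$
where $\mathsf B'$ is independent of $\mathsf F$. Let $K=\{\alpha\in\mathbb R^{\mathcal R}:\sup|\sum_R\alpha_RU_R|\le1\}$. Anderson's inequality and (3) give, for every $s>0$,
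$$\psi(2^{-N/2}s/e)\ge-\ln\mu(sK/e)\ge\mathcal E(sK).\tag{10}$$

To bound $\mathcal E(sK)$ from below, put $\beta^2=(N+1)/(2\nu)$ and
$$\rho(x)=\exp\big(\beta\mathsf F(x)-\tfrac12\beta^2\operatorname{Var}\mathsf F(x)\big),\qquad\xi_R=\int U_R\,\rho\,dx .$$
Every $\alpha\in sK$ satisfies $\langle\alpha,\xi\rangle\le s\int\rho$. Hence
$$\operatorname{dist}(\mathsf g,sK)\,|\xi|\ge\langle\mathsf g,\xi\rangle-s\int\rho .$$
We have $\mathbf E\int\rho=1$ and $\mathbf E\langle\mathsf g,\xi\rangle=\beta\int\operatorname{Var}\mathsf F=48^{-d}\beta\nu$. Choose $s=48^{-d}\beta\nu/2$. Taking expectations and using the Cauchy–Schwarz inequality,
$$\mathcal E(sK)\ge s^2/\mathbf E|\xi|^2 .\tag{11}$$

It remains to bound $\mathbf E|\xi|^2$. Let $M(x,y)$ be the number of boxes in $\mathcal R$ containing both $x$ and $y$. Then $|\operatorname{Cov}(\mathsf F(x),\mathsf F(y))|\le M(x,y)$. Since $\int U_R=0$,
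$$\mathbf E\xi_R^2=\iint U_R(x)U_R(y)\big(e^{\beta^2\operatorname{Cov}(\mathsf F(x),\mathsf F(y))}-1\big)\,dx\,dy\le4^{-N}\,\mathbf E\big[e^{\beta^2M(x,y)}-1\big],$$
where on the right $x$ and $y$ are independent and uniform in $R$.

Let $R$ have side lengths $2^{-r_i}$. Let $r_i+\ell_i$ be the length of the common binary prefix of $x_i$ and $y_i$, and put $\ell=\sum_i\ell_i$. The $\ell_i$ are independent, with $\mathbf P(\ell_i=k)=2^{-k-1}$ for $k\ge0$.

A box with side lengths $2^{-r_i'}$ can contain both points only if the integers $r_i+\ell_i-r_i'$ are non-negative. These integers sum to $\ell$. Thus $M\le\binom{\ell+d-1}{d-1}\le(\ell+1)^{d-1}$, and also $M\le\nu$.

For $d\ge2$ the ratio $\binom{k+d-1}{d-1}/(k+1)$ is non-decreasing in $k$. Treating $\ell\le N$ and $\ell>N$ separately, we find $M\le\nu(\ell+1)/(N+1)$, that is, $\beta^2M\le(\ell+1)/2$. As $e^{1/2}<2$,
$$\mathbf E\big[e^{\beta^2M}-1\big]\le\beta^2\,\mathbf E\big[(\ell+1)^{d-1}e^{(\ell+1)/2}\big]\le C_d\beta^2 .$$

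Summing over the $\nu2^N$ boxes gives $\mathbf E|\xi|^2\le C_d\nu2^{-N}\beta^2$. So (11) yields $\mathcal E(sK)\ge c_d\nu2^N$. Here $\nu\ge c_dN^{d-1}$ and $s\ge c_dN^{d/2}$. By (10),
$$\psi\big(c_dN^{d/2}2^{-N/2}\big)\ge c_dN^{d-1}2^N .$$
Given a small $r$, take the largest $N$ for which the argument of $\psi$ is at least $r$. Then $N\ge c_d\ln(1/r)$ and $2^N\ge c_dN^d/r^2$, and the claim follows. ∎

This proof uses only the easier half of Theorem 2. It concerns the probability alone, and does not prove the stronger, deterministic small ball inequality conjectured in [3].

## 6 Conclusion

The volume of version space is determined by a spectrum of margins. Its logarithm is always of order $D+S$, and it is asymptotic to $S$ when the thin directions dominate. The proof rests on one principle: the Gaussian measure of a convex set can be recovered from the distances of a Gaussian vector to its dilates.

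We have not optimised the constants. We also do not claim that the volume bound is tight for the risk itself. What Theorem 3 shows is that, up to a constant factor, nothing more can be gained by estimating the volume of version space more carefully.
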